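# Three Competing SIS Viruses with a Common Endemic Equilibrium Need Not Converge to Their Plane of Coexistence Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** If three competing viruses in a networked susceptible-infected-susceptible (SIS) model have the same single-virus endemic equilibrium $z$, then every division of $z$ among them in fixed proportions is an equilibrium. Gracy, Ye, Anderson and Uribe identified this plane of equilibria and proved that it is globally attractive when the viruses are identical. This paper examines how far their theorem extends.

Any one or two of the viruses always converge to the plane, but three need not. For every $z$ on $n\ge 6$ nodes, we construct networks in which all initial conditions, apart from a set of arbitrarily small volume, converge to one of two stable equilibria outside the plane. At these equilibria, all but at most nine nodes are almost free of infection. On five or fewer nodes, no endemic equilibrium lies outside the plane. On six or more, the infection levels at an endemic equilibrium, measured relative to $z$, sum to more than $9/2$, and the odds of infection at each node are less than three times those at $z$. Both constants are optimal. Finally, for viruses with common healing rates, global convergence holds under a balance condition that covers symmetric infection matrices. On large networks it can fail for matrices that are arbitrarily close to symmetric.

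**Key words.** Epidemic processes, competing viruses, continuum of equilibria, counterexample.

**MSC codes.** 34D05, 34D23, 92D30

## 1. Introduction

Diseases, opinions and products spread over networks, and several of them often compete for the same individuals. The networked SIS model describes such processes when recovery gives no immunity. For one virus on a strongly connected network, an endemic equilibrium is unique when it exists, and it attracts every nonzero state [7].

With two competing viruses the model is monotone, and for generic parameters almost all trajectories converge [14]. Special parameters give a line of coexistence equilibria [8]. Ye, Anderson and Liu [14] showed that such a line exists, and is locally attractive, whenever the two viruses have the same single-virus endemic equilibrium.

Less is known for three viruses. Continua of equilibria were found in [11]. Gracy, Ye, Anderson and Uribe [5] proved that the tri-virus system is not monotone. They also showed that three viruses with a common endemic equilibrium have a plane of equilibria [5, Proposition 8], and that this plane is globally attractive if the viruses are identical [5, Theorem 7]. For nonidentical viruses they left convergence open, although their simulations of a four-node network reached the plane from every initial condition tried [5, Examples 4 and 9]. To our knowledge, the question has not been settled since.

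We call viruses with a common endemic equilibrium $z$ *matched*. Our main contributions are the following.

i) For every $z$ on $n\ge6$ nodes, we construct matched viruses whose plane attracts an arbitrarily small fraction of the state space. On large networks, these viruses almost eradicate one another; see Theorem 2.

ii) We show that six is the least number of nodes that allows an endemic equilibrium outside the plane; see Theorem 1.

iii) We find the optimal lower bound on the total infection, and the optimal upper bound on the odds of infection at a node, at endemic equilibria of matched viruses; see Theorem 3.

iv) We extend [5, Theorem 7] to matched viruses that share their healing rates and a left null vector; see Theorem 4. The second condition cannot be relaxed by any fixed relative tolerance; see Proposition 3.

We also show that any two matched viruses converge globally to total infection $z$; see Proposition 1. The effect in i) therefore cannot be detected from the long-run infection levels of single viruses or of pairs.

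Our Lyapunov functions adapt known ideas. The quadratic part of the one in Section 4 is MacArthur's function for symmetric competition [9], and its link to independent sets of a graph goes back to Motzkin and Straus [10]. Section 7 uses logarithms weighted by a left eigenvector, as in work on multigroup epidemics [6] and ideal free dispersal [3, 4].

**Paper Outline.** Section 2 presents the model and the problems. Section 3 treats pairs of viruses and small networks. Section 4 analyzes a six-node ring, from which Section 5 builds the counterexample. Section 6 gives the optimal bounds, and Section 7 the convergence theorem. Examples and conclusions follow in Sections 8 and 9. The proof of Proposition 3 uses a separate construction and is in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. For vectors and matrices, $a\ge b$ is meant entrywise, $a>b$ adds that $a\ne b$, and $a\gg b$ means strict inequality in every entry. A matrix is *stochastic* if it is nonnegative with unit row sums, *Metzler* if its off-diagonal entries are nonnegative, and *Hurwitz* if all its eigenvalues have negative real part. For $s>0$, put $\psi(s)=s-1-\log s$. This function is positive except at $s=1$, where it vanishes.

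## 2. Problem Formulation

### 2.1. Model

Let $x_i^k$ be the fraction of node $i\in[n]$ infected with virus $k\in[3]$. Let $\xi=x^1+x^2+x^3$ be the total infection. The tri-virus model is

$$\dot x^k=\big(-D^k+(I-\operatorname{diag}(\xi))B^k\big)x^k,\qquad k\in[3].\tag{2.1}$$

Here $D^k=\operatorname{diag}(\delta_i^k)$ contains the healing rates and $B^k=[\beta_{ij}^k]$ the infection rates. The state space is $\mathcal D=\{x: x^k\ge0,\ \xi\le\mathbf 1\}$. A nonzero equilibrium is *endemic*. It is a *3-coexistence equilibrium* if every $x^k$ is nonzero.

### 2.2. Assumptions

**Assumption 1.** Each $D^k$ is positive diagonal, and each $B^k$ is nonnegative and irreducible.

**Assumption 2.** There is a vector $0\ll z\ll\mathbf 1$ such that, with $Z=\operatorname{diag}(z)$,
$$(-D^k+(I-Z)B^k)z=0,\qquad k\in[3].$$

For $D^k=I$, this is the setting of [5, Proposition 8]. The *plane* is the triangle of equilibria
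$$\mathcal E=\{(\alpha_1z,\alpha_2z,\alpha_3z):\ \alpha_k\ge0,\ \alpha_1+\alpha_2+\alpha_3=1\}.$$

### 2.3. A normal form

Define
$$y^k=Z^{-1}x^k,\qquad P^k=Z^{-1}(D^k)^{-1}(I-Z)B^kZ,\qquad w_i=\frac{z_i}{1-z_i},$$
and put $Y=\sum_k y^k$ and $T=\sum_kP^ky^k$. Then (2.1) becomes

$$\dot y_i^k=\delta_i^k\big(-y_i^k+\sigma_i(P^ky^k)_i\big),\qquad \sigma_i=\frac{1-\xi_i}{1-z_i}=1+w_i(1-Y_i).\tag{2.2}$$

Given $z$ and the $D^k$, Assumptions 1 and 2 say exactly that each $P^k$ is stochastic and irreducible. Any such matrices can be realized by taking $B^k=D^k(I-Z)^{-1}ZP^kZ^{-1}$.

We keep the names $\mathcal D$ and $\mathcal E$ in the new coordinates. Thus $0\le\sigma_i\le1+w_i$ on $\mathcal D$, and $\mathcal E$ consists of the points $y^k=\alpha_k\mathbf 1$. At any equilibrium $Y_i=\sigma_iT_i$, and

$$y_i^k=\sigma_i(P^ky^k)_i,\qquad \sigma_i=\frac1{1-z_i+z_iT_i},\qquad \frac{\xi_i}{1-\xi_i}=w_iT_i.\tag{2.3}$$

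If the healing rates are common, that is, $D^k=D=\operatorname{diag}(\delta_i)$ for all $k$, then summing (2.2) over $k$ gives

$$\dot\sigma_i=\delta_iw_i(Y_i-\sigma_iT_i)=\delta_i(1+w_i-\sigma_i-w_i\sigma_iT_i).\tag{2.4}$$

For $\sigma_i>0$, we abbreviate $E_i=(\sigma_i-1)^2/\sigma_i$. The bounds $1-1/s\le\log s\le s-1$ give

$$0\le\psi(\sigma_i)\le E_i,\qquad 0\le(\sigma_i-1)\log\sigma_i\le(1+w_i)E_i.\tag{2.5}$$

### 2.4. Preliminary lemmas

In this subsection the $P^k$ are stochastic but may be reducible.

**Lemma 1.** *The set $\mathcal D$ is positively invariant. Each $\sigma_i(t)$ is positive for $t>0$ and bounded away from zero for $t\ge1$. If $P^k$ is irreducible and $y^k(0)>0$, then $y^k(t)\gg0$ for $t>0$.*

*Proof:* On $\mathcal D$, we have $\dot y_i^k\ge0$ whenever $y_i^k=0$. Since $w_iY_i=1+w_i-\sigma_i$, we also have $\dot\sigma_i\ge c_1-c_2\sigma_i$ for some constants $c_1,c_2>0$. This proves the first two claims. For the last, $y^k$ solves a linear equation whose matrix is Metzler and irreducible for $t>0$. ∎

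**Lemma 2.** *Let $y^*\in\mathcal D$ be an equilibrium with Hurwitz Jacobian, and let $K$ be a compact subset of its region of attraction. Replace the $P^k$ by sufficiently close stochastic matrices. The new system has an equilibrium in $\mathcal D$ that has a Hurwitz Jacobian and attracts $K$. It tends to $y^*$ as the perturbation tends to zero.*

*Proof:* The implicit function theorem gives a nearby equilibrium $\tilde y$ with Hurwitz Jacobian. Take a quadratic Lyapunov function for the Jacobian at $y^*$ and center it at $\tilde y$. It shows that $\tilde y$ attracts a fixed open ball around $y^*$ for all small perturbations.

Each point of $K$ reaches this ball in finite time. By compactness and continuous dependence, this remains true after a small perturbation. Finally, $\tilde y\in\mathcal D$ because it attracts the point $y^*\in\mathcal D$. ∎

We also use two standard facts.

**Lemma 3.**

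*i) [1, 12] Let $y^*$ lie in the relative interior of $\mathcal E$, and suppose that its Jacobian has $3n-2$ eigenvalues with negative real part. Then $y^*$ is stable, and every trajectory starting near it converges exponentially to a point of $\mathcal E$.*

*ii) Consider the equilibria whose Jacobian has an eigenvalue with positive real part. The initial states whose trajectories converge to such an equilibrium form a set of measure zero.*

Statement ii) follows from the center-stable manifold theorem [13, Theorem III.7]. Each such equilibrium has a neighborhood in which all forward orbits that stay there lie on a submanifold of positive codimension. Countably many of these neighborhoods cover the equilibria, and preimages of null sets under the flow are null.

### 2.5. Problem Statements

Under Assumptions 1 and 2, we ask the following questions.

i) Must typical trajectories converge to $\mathcal E$?

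ii) How many nodes are needed for an endemic equilibrium outside $\mathcal E$?

iii) How far from $z$ can the total infection be at such an equilibrium?

iv) Which nonidentical viruses still converge globally to $\mathcal E$?

## 3. Pairs of viruses and small networks

This section shows that a counterexample needs all three viruses, and that an equilibrium outside the plane needs six nodes.

**Proposition 1.** *Consider system (2.1) under Assumptions 1 and 2. If exactly one or two viruses are present initially, then $x(t)$ converges to a point of $\mathcal E$. In particular, $\xi(t)\to z$.*

*Proof:* For $b>0$, replace $\sigma_i$ by $1+w_i(b-y_i^k)$ in the equation for $y^k$. Up to scaling, this gives a single-virus SIS model on the box $0\le y_i^k\le b+1/w_i$. That model is cooperative, and its equilibrium $b\mathbf 1$ attracts all nonzero states [7].

Comparison with $b=1$ gives $\limsup y_i^k\le1$. Comparison at large times with $b=c\pm\varepsilon$ gives

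$$y^k(0)>0,\quad c>0,\quad Y-y^k\to(1-c)\mathbf 1\quad\Longrightarrow\quad y^k\to c\mathbf 1.\tag{3.1}$$

This settles the case of one virus.

Now let $y^1(0),y^2(0)>0$ and $y^3=0$. For a constant $a\ge0$, put $u=a\mathbf 1-y^1$ and $v=y^2-(1-a)\mathbf 1$. Then $\sigma_i-1=w_i(u_i-v_i)$, so

$$\begin{aligned}\dot u_i&=\delta_i^1\big(-u_i+\sigma_i(P^1u)_i+aw_i(v_i-u_i)\big),\\ \dot v_i&=\delta_i^2\big(-v_i+\sigma_i(P^2v)_i+(1-a)w_i(u_i-v_i)\big).\end{aligned}\tag{3.2}$$

The inequalities $u,v\ge0$ are preserved in time. For $a\le1$, this holds because the matrix of (3.2) is Metzler. For $a>1$, the inequality $v\ge0$ is automatic, and the first equation then preserves $u\ge0$. Hence
$$\mu(t)=\max_i\max\{y_i^1(t),\,1-y_i^2(t)\}$$
is nonincreasing. Let $a\in[0,1]$ be its limit.

If $a=0$, then $y^1\to0$, and (3.1) gives $y^2\to\mathbf 1$.

Suppose that $a>0$. Along any trajectory in the $\omega$-limit set, $\mu\equiv a$. Thus $(u,v)$ is nonnegative and has a zero entry at every time. If $v\neq0$ at some time, then (3.2) gives $v\gg0$, and hence $u\gg0$, at later times. This is impossible. Therefore $y^2\to(1-a)\mathbf 1$, and (3.1) gives $y^1\to a\mathbf 1$. ∎

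For an equilibrium $y$, write $M_k=\max_iy_i^k$ and $m_k=\min_iy_i^k$.

**Theorem 1.** *Consider system (2.1) under Assumptions 1 and 2. At any endemic equilibrium outside $\mathcal E$, there are six distinct nodes $a_1,a_2,a_3,b_1,b_2,b_3$ such that*

$$y^k_{a_k}=M_k,\qquad y^k_{b_k}=m_k,\qquad Y_{a_k}<1<Y_{b_k},\qquad k\in[3].\tag{3.3}$$

*In particular, if $n\le5$, then $\mathcal E$ is the set of all endemic equilibria.*

*Proof:* By Proposition 1 and Lemma 1, every $y^k\gg0$. Suppose that some $y^k$ is a multiple of $\mathbf 1$. Then (2.3) gives $\sigma=\mathbf 1$, so $Y=\mathbf 1$ and $P^ly^l=y^l$ for every $l$. By the Perron–Frobenius theorem [2], $y\in\mathcal E$. Hence no $y^k$ is a multiple of $\mathbf 1$.

By irreducibility, some node $a_k$ that maximizes $y^k$ has $P^k_{a_kj}>0$ for a node $j$ that does not. Then $(P^ky^k)_{a_k}<M_k$, so $\sigma_{a_k}>1$ and $Y_{a_k}<1$. The same argument at the minimum gives $b_k$. This proves (3.3), which also shows that no $a_k$ equals any $b_l$.

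If $a_1=a_2$, then
$$Y_{a_1}\ge M_1+M_2+m_3\ge Y_{b_3},$$
contrary to (3.3). If $b_1=b_2$, then $Y_{b_1}\le m_1+m_2+M_3\le Y_{a_3}$, again contrary to (3.3). The other pairs are treated in the same way. ∎

In particular, the four-node network of [5, Example 4] has no endemic equilibrium outside its plane.

## 4. A ring of six nodes

We now study a reducible network in which two viruses jointly expel the third from a node. Throughout this section, $z$ is arbitrary and $D^k=D$.

Place nodes $1,\dots,6$ on a ring, with indices taken modulo 6. Call node $i$ a *home* of virus $k$ if $i\equiv k\pmod 3$. Each virus then has one odd and one even home. Exactly one of $i-1,i,i+1$ is a home of virus $k$. Let row $i$ of $P^k$ have a single entry $1$ in that column.

Let $p_i$ be the value of $y_i^k$ for the virus $k$ whose home is $i$. Then

$$\dot p_i=\delta_i(\sigma_i-1)p_i,\qquad T_i=p_{i-1}+p_i+p_{i+1}=:(Ap)_i.\tag{4.1}$$

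The matrix $A$ is symmetric, and (2.4) and (4.1) form a closed system for $(p,\sigma)$.

Section 6 needs a variant with a parameter $h\in(1/2,1]$. At each odd node $i$, change the row of the home virus so that it has weight $\kappa_i=1/(1+w_i(1-h))$ in column $i$ and weight $1-\kappa_i$ in column $i+3$. For $h=1$, this is the original ring.

**Lemma 4.** *For $h\in(1/2,1]$, the following state is an equilibrium with Hurwitz Jacobian.*

- *At an odd node, the home virus has level $h$ and the other two are absent.*
- *At an even node $i$, the home virus is absent and each of the other two has level $h/(1-z_i+2hz_i)$.*

*Proof:* At odd nodes, $\sigma_i\kappa_i=1$. At even nodes, $T_i=2h$ and $\sigma_i=1/(1-z_i+2hz_i)<1$. The equilibrium equations follow.

The Jacobian is block lower triangular when the variables are ordered as follows.

| Variables | Diagonal blocks |
|---|---|
| Home virus at even nodes | $\delta_i(\sigma_i-1)$ |
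| Other viruses at odd nodes | $-\delta_i$ |
| Home virus at odd nodes | $-\delta_iw_i\kappa_ih$ |
| Other two viruses at each even node | $-\delta_i(I+w_ih\mathbf 1\mathbf 1^\top)$ |

Each block is Hurwitz. ∎

For $h=1$, call this equilibrium $y^{\rm odd}$. Exchanging the roles of odd and even nodes gives a second equilibrium $y^{\rm even}$ with Hurwitz Jacobian.

**Proposition 2.** *Consider the ring with $h=1$.*

*i) At every point of the relative interior of $\mathcal E$, the Jacobian has a positive eigenvalue.*

*ii) Every trajectory with $p(0)\gg0$ converges to $y^{\rm odd}$, to $y^{\rm even}$, or to a point of the relative interior of $\mathcal E$.*

*iii) Almost every trajectory converges to $y^{\rm odd}$ or $y^{\rm even}$.*

*Proof of statement i):* The map $y\mapsto(p,\sigma)$ is affine and has full rank. Thus every eigenvalue of the linearized $(p,\sigma)$ system is an eigenvalue of the full Jacobian.

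At the points in question, $p\gg0$ and $\sigma=T=\mathbf 1$. The eigenvalue equations are
$$\lambda\hat p_i=\delta_ip_i\hat\sigma_i,\qquad \lambda\hat\sigma_i=-\delta_i\big((1+w_i)\hat\sigma_i+w_i(A\hat p)_i\big).$$
They have a nonzero solution whenever the symmetric matrix
$$A+\operatorname{diag}\!\left(\frac{\lambda(\lambda+\delta_i(1+w_i))}{\delta_i^2w_ip_i}\right)$$
is singular. At $\lambda=0$, this matrix has the eigenvalue $-1$, with eigenvector $(1,-1,1,-1,1,-1)^\top$. For large $\lambda$ it is positive definite. It is therefore singular for some $\lambda>0$.

*Proof of statement ii):* We work on $t\ge1$, where each $\log\sigma_i$ is bounded by Lemma 1. Equation (2.4) reads

$$\frac1{\delta_i}\frac{d}{dt}\log\sigma_i=(1+w_i)(\sigma_i^{-1}-1)-w_i(T_i-1).\tag{4.2}$$

It suffices to prove that $p$ converges and to identify its limit. Indeed, (2.4) is then a stable scalar linear equation with convergent coefficients, so $\sigma$ converges. By (2.2), $y$ then converges to the state determined by (2.3).

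Define
$$V=\tfrac12p^\top Ap-\mathbf 1^\top p+\sum_i\frac{p_i\psi(\sigma_i)}{w_i}.$$
When $V$ is differentiated using (4.1) and (4.2), the terms containing $T_i-1$ cancel. By (2.5) and the bound $\sigma_i-1\le w_i$,
$$\dot V=\sum_i\frac{\delta_ip_i}{w_i}\Big((\sigma_i-1)\psi(\sigma_i)-(1+w_i)E_i\Big)\le-\sum_i\frac{\delta_i}{w_i}p_iE_i.$$
Since $V$ is bounded below, it decreases to a limit $V_\infty$, and

$$\int_1^\infty p_iE_i\,dt<\infty,\qquad i\in[6].\tag{4.3}$$

By LaSalle's principle, $p_i(\sigma_i-1)=0$ on the $\omega$-limit set. Along trajectories in that set, $p$ is therefore constant. If $p_i>0$, then $\sigma_i\equiv1$, and (4.2) gives $T_i=1$. Consequently,

$$p_i>0\ \Rightarrow\ \sigma_i=T_i=1,\qquad V_\infty=-\tfrac12\mathbf 1^\top p\qquad\text{on the $\omega$-limit set.}\tag{4.4}$$

We distinguish two cases, using the identity $T_i+T_{i+3}=\mathbf 1^\top p$ in both.

*Case 1: $V_\infty<-1$.* At a limit point, $\mathbf 1^\top p>2$ and every $p_i\le1$. So $p$ has at least three positive entries. Two opposite entries cannot both be positive, since then $\mathbf 1^\top p=T_i+T_{i+3}=2$.

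The support of $p$ thus contains one node from each opposite pair. These three nodes are either consecutive or alternating. If they were consecutive, with middle node $i$, then $\mathbf 1^\top p=T_i=1$. Hence $p$ equals $(1,0,1,0,1,0)^\top$ or $(0,1,0,1,0,1)^\top$. The $\omega$-limit set is connected, so $p$ converges, and $y$ converges to $y^{\rm odd}$ or $y^{\rm even}$.

*Case 2: $V(t)\ge-1$ for all $t\ge1$.* We first show that $p$ stays away from zero. Equations (4.1) and (4.2) give
$$w_ip_i(T_i-1)=p_i\big((1+w_i)E_i+(\sigma_i-1)\log\sigma_i\big)-\frac1{\delta_i}\frac d{dt}\big((1+w_i+\log\sigma_i)p_i\big).$$
By (2.5) and (4.3), the integrals $\int_1^tp_i(T_i-1)$ and $\int_1^tp_i\psi(\sigma_i)$ are bounded in $t$. The definition of $V$ can be rearranged as
$$2-\mathbf 1^\top p=2(V+1)-\sum_ip_i(T_i-1)-2\sum_i\frac{p_i\psi(\sigma_i)}{w_i}.$$
Since $V+1\ge0$, there is a constant $C$ such that

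$$\int_1^t(2-\mathbf 1^\top p)\,ds\ge-C\qquad\text{for all }t\ge1.\tag{4.5}$$

Now put
$$q_i=\frac{(1+w_i)\log p_i+\log\sigma_i}{\delta_iw_i},\qquad Q_k=q_k+q_{k+3}\quad(k\in[3]).$$
By (4.1) and (4.2), $\dot q_i=1-T_i+E_i/z_i$. Therefore

$$\dot Q_k=2-\mathbf 1^\top p+\frac{E_k}{z_k}+\frac{E_{k+3}}{z_{k+3}}.\tag{4.6}$$

Every $q_i$ is bounded above. Integrating (4.6) and using (4.5) shows that each $Q_k$ is bounded below and that each $E_i$ is integrable. The first fact keeps every $p_i$ away from zero. The second shows that every difference $Q_k-Q_l$ converges.

By (4.4), each limit point now has $\sigma=T=\mathbf 1$. Thus $p_{k+3}=p_k$ and $p_1+p_2+p_3=1$. At such a point, $Q_k=c_k\log p_k$ with fixed constants $c_k>0$.

The differences $Q_k-Q_l$ determine this point. Indeed, increasing one $p_k$ while keeping the differences fixed increases all three, which changes their sum. Hence $p$ converges, and $y^k\to\alpha_k\mathbf 1$ with $\alpha_k=\lim p_k>0$.

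*Proof of statement iii):* Combine statements i) and ii) with Lemma 3 ii). ∎

## 5. Failure of convergence to the plane

We now add nodes to the ring and make all infection rates positive.

**Theorem 2.** *Fix $n\ge6$, a vector $0\ll z\ll\mathbf 1$, a positive diagonal matrix $D$, and $\varepsilon\in(0,1)$. There exist $B^1,B^2,B^3\gg0$ such that system (2.1), with $D^k=D$, satisfies Assumptions 1 and 2 for this $z$ and has the following properties.*

*i) There are two locally exponentially stable 3-coexistence equilibria outside $\mathcal E$. Their regions of attraction together have volume at least $(1-\varepsilon)\operatorname{vol}(\mathcal D)$.*

*ii) Every point of $\mathcal E$ with $\min_k\alpha_k\ge\varepsilon$ is unstable.*

*iii) If $n\ge10$, then $\sum_{i=10}^n\xi_i<\varepsilon$ at both equilibria in i).*

*Proof:* Let nodes $1,\dots,6$ form the ring with $h=1$. Each further node will receive infection only from itself and from nodes of lower index. The Jacobian is therefore block triangular. We first examine the added nodes with the ring held at $y^{\rm odd}$ or $y^{\rm even}$. In both cases, $p_l+p_{l+3}=1$ for $l\in[3]$.

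*Nodes 7, 8 and 9.* If node $6+k$ exists, it will suppress virus $k$. Fix $\theta\in(0,1)$. For $l\ne k$, give its row of $P^l$ weight $1/2$ in each of columns $l$ and $l+3$. Give its row of $P^k$ weight $1-\theta$ on the diagonal and weight $\theta/2$ in each of columns $k$ and $k+3$.

Drop the node index, let $r$ be the level of virus $k$ at this node, and put $g(r)=(1-\theta)r+\theta/2$. Then
$$\dot r=\delta(-r+\sigma g(r)),\qquad \dot\sigma=\delta\big(1+w-\sigma-w\sigma(1+g(r))\big).$$
The difference of the other two viruses decays at rate $\delta$.

An equilibrium of this planar system satisfies
$$\frac r{g(r)}=\sigma=\frac1{1+zg(r)}.$$
The left side increases from $0$ to a limit above $1$. The right side is decreasing and lies in $(0,1)$. So there is exactly one equilibrium, and it has $\sigma<1$.

The Jacobian of the planar system is
$$\delta\begin{bmatrix}-1+(1-\theta)\sigma&g(r)\\-(1-\theta)w\sigma&-1-w(1+g(r))\end{bmatrix}.$$
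It is Hurwitz at the equilibrium. Its trace is negative throughout the state space, because $\sigma\le1+w$. By Bendixson's criterion and the Poincaré–Bendixson theorem, the equilibrium is globally asymptotically stable. At the equilibrium $r<g(r)$, so
$$zr^2\le zrg(r)=g(r)-r\le\theta/2.$$
Thus $r\to0$ as $\theta\to0$.

*Nodes $i\ge10$.* Let row $i$ of $P^k$ have a single entry $1$ in column $6+k$. With the earlier nodes held fixed, the inputs $(P^ky^k)_i$ are constant. By (2.4) and (2.2), node $i$ then has a globally asymptotically stable equilibrium, with eigenvalues

$$-\delta_i(1+w_iT_i),\qquad-\delta_i,\qquad-\delta_i.\tag{5.1}$$

By (2.3), $\xi_i\le w_iT_i$ at this equilibrium, and $T_i\to0$ as $\theta\to0$. Fix $\theta$ so small that $\sum_{i\ge10}\xi_i<\varepsilon/2$.

*The whole network.* We have extended $y^{\rm odd}$ and $y^{\rm even}$ to two equilibria with Hurwitz Jacobians. Each contains all three viruses. Each lies outside $\mathcal E$, because $T_i=2$ at three nodes.

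Suppose that the ring converges to $y^{\rm odd}$ or $y^{\rm even}$. The $\omega$-limit set of the whole trajectory is compact and invariant, and the ring is constant on it. A system with a globally asymptotically stable equilibrium has no other nonempty compact invariant set. Applying this to the added nodes in order shows that the trajectory converges to the extended equilibrium.

The set $\mathcal D$ is a product over the nodes. Hence Proposition 2 iii) shows that the two regions of attraction together have full volume. Choose compact subsets of them with total volume at least $(1-\varepsilon)\operatorname{vol}(\mathcal D)$.

*Positive infection rates.* Replace each $P^k$ by $(1-\eta)P^k+\frac\eta n\mathbf 1\mathbf 1^\top$. The resulting $B^k$ are positive and satisfy Assumption 2. For small $\eta>0$, Lemma 2 gives statements i) and iii).

The points in statement ii) form a compact set of equilibria for every $\eta$. At $\eta=0$, each has a positive eigenvalue by Proposition 2 i). By continuity and compactness, each has an eigenvalue with positive real part for all sufficiently small $\eta$. ∎

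The last step works for all irreducible stochastic matrices close enough to the reducible ones. The counterexamples therefore contain an open set of matched systems.

**Remark 1.** Statements i) and ii) cannot hold with $\varepsilon=0$ for any matched system. At $y=(a\mathbf 1,(1-a)\mathbf 1,0)$, with $0<a<1$, the Jacobian is block triangular. One block is $D^3(P^3-I)$, and the other is similar to the matrix of (3.2) with $\sigma=\mathbf 1$. These two matrices are irreducible and Metzler, with zero row sums. So $3n-2$ eigenvalues have negative real part, and the same holds at nearby interior points of $\mathcal E$. By Lemma 3 i), those points are stable and $\mathcal E$ attracts an open set.

## 6. Optimal bounds on the endemic level

On the plane, $\sum_i\xi_i/z_i=n$. Theorem 2 shows that the equilibrium infection can instead be concentrated on a few nodes. We now find how low this sum can be, and how high the infection at a node can be.

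**Theorem 3.** *Let $n\ge6$.*

*i) Under Assumptions 1 and 2, every endemic equilibrium of (2.1) satisfies*
$$\sum_{i=1}^n\frac{\xi_i}{z_i}>\frac92,\qquad\text{and}\qquad\frac{\xi_i}{1-\xi_i}<3\,\frac{z_i}{1-z_i}\quad\text{for all }i\in[n].$$

*ii) Fix $0\ll z\ll\mathbf 1$, common healing rates $D$, and $\varepsilon>0$. Some system satisfying Assumptions 1 and 2 with these data has a locally exponentially stable 3-coexistence equilibrium with $\sum_i\xi_i/z_i<9/2+\varepsilon$.*

*iii) If $n\ge7$, another such system has a locally exponentially stable 3-coexistence equilibrium with $\xi_i/(1-\xi_i)>(3-\varepsilon)z_i/(1-z_i)$ for all $i\ge7$.*

*Proof of statement i):* Both bounds are clear on $\mathcal E$. Outside $\mathcal E$, take the six nodes of Theorem 1. Then
$$3<\sum_kY_{b_k}\le\sum_k(m_k+2M_k),$$
and consequently
$$\sum_kY_{a_k}\ge\sum_k(M_k+2m_k)\ge\frac12\sum_k(m_k+2M_k)>\frac32.$$
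The six nodes are distinct and $Y_i=\xi_i/z_i$, so the first bound follows.

Moreover, $M_k\le Y_{a_k}<1$. Thus $T_i<3$ for every $i$, and (2.3) gives the second bound.

*Proof of statement ii):* Take the ring with parameter $h$ and the equilibrium of Lemma 4. Let each node $i\ge7$ receive virus $k$ only from the even home of virus $k$, where that virus is absent. The equilibrium extends by $Y_i=0$ for $i\ge7$. Its Jacobian is Hurwitz by Lemma 4 and (5.1). Moreover,
$$\sum_iY_i=3h+\sum_{i=2,4,6}\frac{2h}{1-z_i+2hz_i}\longrightarrow\frac92\qquad\text{as }h\downarrow\frac12.$$
Fix $h$ close to $1/2$, make the matrices positive as in Section 5, and apply Lemma 2.

*Proof of statement iii):* Take $h=1$, and let each node $i\ge7$ receive virus $k$ only from the odd home of virus $k$. The extension of $y^{\rm odd}$ has a Hurwitz Jacobian and satisfies $T_i=3$ for $i\ge7$. Make the matrices positive and apply Lemma 2 and (2.3). ∎

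## 7. Global convergence for balanced networks

Assumption 2 says that the matrices $-D^k+(I-Z)B^k$ share a right null vector. With common healing rates, convergence is restored if they also share a left null vector.

**Assumption 3.** $D^k=D$ for all $k$, and there is a vector $u\gg0$ such that $u^\top(-D+(I-Z)B^k)=0$ for all $k$.

Under Assumptions 1 and 2, this holds for identical viruses. It also holds whenever the healing rates are common and all $B^k$ are symmetric. In that case, take $u=(I-Z)^{-1}z$, so that $u^\top(I-Z)B^k=(B^kz)^\top=u^\top D$.

**Theorem 4.** *Consider system (2.1) under Assumptions 1–3. If $x^k(0)>0$ for every $k$, then $x(t)$ converges exponentially to a point in the relative interior of $\mathcal E$.*

*Proof:* The vector $\pi=DZu$ satisfies $\pi^\top P^k=\pi^\top$ for all $k$. For $t>0$, define
$$\Lambda_k=\sum_i\frac{\pi_i}{\delta_i}\Big(\log y_i^k+\frac{\log\sigma_i}{w_i}\Big).$$
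Since $\sum_{i,j}\pi_iP^k_{ij}\log(y_j^k/y_i^k)=0$, equation (2.2) gives
$$\frac d{dt}\sum_i\frac{\pi_i}{\delta_i}\log y_i^k=\sum_{i,j}\pi_iP_{ij}^k\,\psi\Big(\frac{\sigma_iy_j^k}{y_i^k}\Big)+\sum_i\pi_i\log\sigma_i.$$
Since $\pi^\top T=\pi^\top Y$ and $Y_i=1+(1-\sigma_i)/w_i$, equation (2.4) gives
$$\frac d{dt}\sum_i\frac{\pi_i\log\sigma_i}{\delta_iw_i}=\sum_i\pi_iY_i(\sigma_i^{-1}-1)=\sum_i\pi_i\Big(\sigma_i^{-1}-1+\frac{E_i}{w_i}\Big).$$
Adding these identities, we obtain
$$\dot\Lambda_k=\sum_{i,j}\pi_iP_{ij}^k\,\psi\Big(\frac{\sigma_iy_j^k}{y_i^k}\Big)+\sum_i\pi_i\Big(\psi(\sigma_i^{-1})+\frac{E_i}{w_i}\Big)\ge0.$$
By irreducibility, equality requires that $\sigma=\mathbf 1$ and that $y^k$ be a multiple of $\mathbf 1$.

Each logarithm in $\Lambda_k$ is bounded above. Since $\Lambda_k$ is nondecreasing, each is also bounded below for $t\ge1$. LaSalle's principle places the $\omega$-limit set in the relative interior of $\mathcal E$. There $\Lambda_k=(\sum_i\pi_i/\delta_i)\log\alpha_k$, so the limits of the $\Lambda_k$ single out one point.

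To obtain the rate, linearize at this point by writing $y^k=\alpha_k(\mathbf 1+v^k)$. With $\bar v=\sum_k\alpha_kv^k$, the linearization is
$$D^{-1}\dot v^k=(P^k-I)v^k-\operatorname{diag}(w)\bar v.$$
Along its solutions,
$$\frac d{dt}\sum_{k,i}\frac{\alpha_k\pi_i}{\delta_i}(v_i^k)^2=-\sum_{k,i,j}\alpha_k\pi_iP_{ij}^k(v_i^k-v_j^k)^2-2\sum_i\pi_iw_i\bar v_i^2.$$
The right side vanishes only on the two-dimensional tangent space of $\mathcal E$, which consists of stationary solutions. Thus all solutions are bounded, and every stationary or periodic solution lies in that space. It follows that $3n-2$ eigenvalues have negative real part. Lemma 3 i) completes the proof. ∎

Theorem 4 contains the case of identical viruses treated in [5, Theorem 7]. The next result shows that approximate symmetry does not suffice, however small the relative tolerance, if the size of the network is unrestricted.

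**Proposition 3.** *Let $N\ge1$ be an integer, and let $\zeta\in(0,1)$. There is a system on $12N$ nodes, with $D^k=I$ and $z=\zeta\mathbf 1$, that satisfies Assumptions 1 and 2, obeys*
$$\beta_{ij}^k\le(1+4/N)\,\beta_{ji}^k\qquad\text{for all }i,j,k,$$
*and has a 3-coexistence equilibrium outside $\mathcal E$. The left null vectors of the three matrices $-I+(I-Z)B^k$ can be scaled so that all their entries lie in $[1,1+4/N]$.*

The proof is in the Appendix. We make no claim about the stability of this equilibrium; its existence already rules out global convergence to $\mathcal E$.

## 8. Examples

Both examples have $D^k=I$ and follow from the results above without numerical computation.

*Example 1:* Take the ring with $h=1$ and $z=\frac12\mathbf 1$, so that $B^k=2P^k$. In the original coordinates, $y^{\rm odd}$ is
$$x^1=(\tfrac12,\tfrac13,0,0,0,\tfrac13)^\top,\quad x^2=(0,0,0,\tfrac13,\tfrac12,\tfrac13)^\top,\quad x^3=(0,\tfrac13,\tfrac12,\tfrac13,0,0)^\top.$$
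At each even node, two viruses leave only one third of the population susceptible. The home virus needs one half to sustain itself, so it cannot return. For small $\eta>0$, the positive matrices $2(1-\eta)P^k+\frac\eta3\mathbf 1\mathbf 1^\top$ give a stable equilibrium close to this one.

*Example 2:* Apply Theorem 2 with $1000$ nodes of equal population, $z=0.99\cdot\mathbf 1$ and $\varepsilon=0.01$. Each virus alone, and each pair of viruses, eventually infects 99% of every node. With all three present, the infected share of the whole population converges to less than 1%, for initial conditions filling at least 99% of $\mathcal D$.

## 9. Conclusion

A common endemic equilibrium fixes the long-run total infection for two competing SIS viruses, but not for three. From six nodes on, the plane of equilibria can attract an arbitrarily small part of the state space. On large networks, the three viruses can keep almost every node nearly free of infection. We found optimal bounds on the resulting equilibrium levels, and showed that common healing rates and a common left null vector restore global convergence.

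Two questions remain. First, Theorem 1 excludes other equilibria on at most five nodes, but it does not exclude oscillations. We do not know whether all nonzero trajectories converge to the plane on such networks. Second, we do not know whether symmetric infection matrices guarantee convergence when the healing rates depend on the virus.

## References

[1] B. Aulbach, *Continuous and Discrete Dynamics near Manifolds of Equilibria*, Lecture Notes in Math. 1058, Springer, 1984.

[2] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[3] R. S. Cantrell, C. Cosner, and Y. Lou, *Evolutionary stability of ideal free dispersal strategies in patchy environments*, J. Math. Biol., 65 (2012), pp. 943–965.

[4] R. S. Cantrell, C. Cosner, Y. Lou, and S. J. Schreiber, *Evolution of natal dispersal in spatially heterogenous environments*, arXiv:1608.08314, 2016.

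[5] S. Gracy, M. Ye, B. D. O. Anderson, and C. A. Uribe, *Towards understanding the endemic behavior of a competitive tri-virus SIS networked model*, arXiv:2303.16457. Result numbers refer to the version of March 2023.

[6] H. Guo, M. Y. Li, and Z. Shuai, *A graph-theoretic approach to the method of global Lyapunov functions*, Proc. Amer. Math. Soc., 136 (2008), pp. 2793–2802.

[7] A. Lajmanovich and J. A. Yorke, *A deterministic model for gonorrhea in a nonhomogeneous population*, Math. Biosci., 28 (1976), pp. 221–236.

[8] J. Liu, P. E. Paré, A. Nedić, C. Y. Tang, C. L. Beck, and T. Başar, *Analysis and control of a continuous-time bi-virus model*, IEEE Trans. Automat. Control, 64 (2019), pp. 4891–4906.

[9] R. MacArthur, *Species packing and competitive equilibrium for many species*, Theoret. Population Biol., 1 (1970), pp. 1–11.

[10] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

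[11] P. E. Paré, J. Liu, C. L. Beck, A. Nedić, and T. Başar, *Multi-competitive viruses over time-varying networks with mutations and human awareness*, Automatica, 123 (2021), 109330.

[12] J. Prüss, G. Simonett, and R. Zacher, *On convergence of solutions to equilibria for quasilinear parabolic problems*, J. Differential Equations, 246 (2009), pp. 3902–3931.

[13] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[14] M. Ye, B. D. O. Anderson, and J. Liu, *Convergence and equilibria analysis of a networked bivirus epidemic model*, SIAM J. Control Optim., 60 (2022), pp. S323–S346.

## Appendix A: Proof of Proposition 3

We first choose the equilibrium. We then build, for each virus, a weighted path that sustains it.

Label the nodes by $i=(c,r)$, with $c\in\mathbb Z/6\mathbb Z$ and $r\in[2N]$. Call the nodes with a given $c$ a *ray*. Choose pairwise distinct numbers $\rho_{c,r}\in(1,2)$ that increase with $r$ on each ray. Put
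$$v_i^k=\rho_{c,r}\cos\big((c-2k)\cdot60^\circ\big),\qquad f_i=(-1)^{c+r}.$$
Then $v^1+v^2+v^3=0$, and each $v^k$ has distinct entries. Let $\chi_i^k=1+3/N$ if $c\in\{2k,2k+3\}$ and $r$ is even. Otherwise let $\chi_i^k=1$.

Fix $k$, and list the nodes as $i_1,\dots,i_n$ in decreasing order of $v^k$. Define $S_j=\sum_{l\le j}\chi_{i_l}^kf_{i_l}$. We claim that

$$S_0=S_n=0,\qquad S_j>0\quad\text{for }0<j<n.\tag{A.1}$$

The list has three parts.

- Ray $2k$ comes first. Its terms alternate between $1+3/N$ and $-1$, starting with the former. The partial sums are positive and end at $3$.
- Rays $2k\pm1$ come next, followed by rays $2k\pm2$. On each ray the terms alternate between $1$ and $-1$ and sum to zero. At most two rays are incomplete at any time. The partial sums are therefore at least $1$ and end at $3$.
- Ray $2k+3$ comes last. Its terms alternate between $1$ and $-(1+3/N)$, starting with the former. The partial sums stay positive until the final term, where they reach zero.

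This proves (A.1).

For small $\tau>0$, and then sufficiently small $\gamma>0$, set
$$\sigma_i=\frac1{1-\gamma f_i},\qquad Y_i=1+\frac{1-\sigma_i}{w_i},\qquad y_i^k=\frac{Y_i}3+\tau v_i^k,\qquad \pi_i^k=\frac{\chi_i^k}{y_i^k}.$$
These definitions agree with (2.2). They give a point of $\mathcal D$ with every $y^k\gg0$, and the entries of $y^k$ have the same order as those of $v^k$. The point is outside $\mathcal E$ because $\sigma\ne\mathbf 1$. Since all $y_i^k$ are close to $1/3$, we may also assume that $\pi_j^k/\pi_i^k\le1+4/N$ for all $i,j,k$.

Let $C^k$ be the symmetric matrix whose only nonzero entries are
$$C^k_{i_ji_{j+1}}=C^k_{i_{j+1}i_j}=\frac{\gamma S_j}{y^k_{i_j}-y^k_{i_{j+1}}},\qquad 0<j<n.$$
These entries are positive by (A.1). Set $P_{ij}^k=C_{ij}^k/\pi_i^k$ for $i\neq j$, and choose the diagonal of $P^k$ to give unit row sums.

For fixed $\tau$, the off-diagonal entries tend to zero with $\gamma$. So $P^k$ is stochastic for small $\gamma$. It is irreducible because its graph contains a path through all nodes, with edges in both directions.

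At the node $i=i_j$,
$$y_i^k-(P^ky^k)_i=\frac{\gamma(S_j-S_{j-1})}{\pi_i^k}=\gamma f_iy_i^k.$$
Hence $\sigma_i(P^ky^k)_i=y_i^k$, and $y$ is an equilibrium.

Finally, $B^k=P^k/(1-\zeta)$ and $\pi_i^kP_{ij}^k=\pi_j^kP_{ji}^k$. Thus $\pi^k$ is a left null vector of $-I+(I-Z)B^k$, and
$$\beta_{ij}^k=\frac{\pi_j^k}{\pi_i^k}\,\beta_{ji}^k\le(1+4/N)\,\beta_{ji}^k.$$
Dividing $\pi^k$ by its smallest entry gives the last assertion. ∎
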